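\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}

\title{A Short Proof of the Robustness of\\ Quantum Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Gong, Zhang, and Li states that a quantum algorithm can find an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) of a $d$-dimensional nonconvex function with $\tO(\log d/\epsilon^{1.75})$ evaluation queries, even if the evaluations carry adversarial noise of size $\tO(\epsilon^{10}/d^5)$. We give a short, self-contained proof. It rests on one linear recursion, the leapfrog iteration on a randomly tilted quadratic model. If the iteration leaves a ball, conservation of energy gives a descent step. If it stays inside, its average has a small gradient, and a scalar induction excludes large negative curvature. No separate negative-curvature routine is needed. The same argument tolerates noise of order $\epsilon^{1.5}/d^3$, so it also implies the second theorem of those authors, with a better query bound.
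\end{abstract}

\section{Introduction}

An optimization algorithm often sees only an approximation $f$ of the function $F$ that it should minimize. Even if $f$ is uniformly close to $F$, it can be discontinuous and have many spurious local minima. Ref.~\cite{JLGJ} gave classical algorithms that find approximate local minima of $F$ in this model with polynomially many queries in the dimension $d$.

Quantum queries reduce this dependence exponentially, because Jordan's algorithm~\cite{Jordan} reads a whole gradient from a few evaluations in superposition. The first main result of Gong, Zhang, and Li~\cite[Theorems 1 and 10]{GZL} is that $\tO(\log d/\epsilon^{1.75})$ queries suffice when the noise is tiny.\footnote{As in Ref.~\cite{GZL}, $\tO(g)$ hides factors polylogarithmic in $g$ and in the inverse failure probability.} Their algorithm switches among accelerated gradient descent, negative curvature exploitation~\cite{JNJ}, and a renormalized iteration that finds negative curvature~\cite{ZL}. Its analysis rests on six lemmas quoted or adapted from Refs.~\cite{CCLW,ZG,ZL}.

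For exact gradients, simpler proofs of the rate $\epsilon^{-1.75}$ are known. Ref.~\cite{LL} restarts a momentum method when it has travelled far, and averages its iterates otherwise. Ref.~\cite{MT} shows that friction can be dropped, and Ref.~\cite{US} dispenses with restarts. These arguments concern first-order stationary points, and the second-order extension in Ref.~\cite{LL} costs $\log^6 d$. To reach the theorem of Ref.~\cite{GZL} along this route, one would add a negative-curvature finder as in Ref.~\cite{ZL} and then redo both analyses for inexact gradients. Krylov methods can treat gradient and curvature together~\cite{CD,DJSB}, but those analyses assume exact Hessian-vector products. Here one recursion handles the gradient, the curvature, and the errors.

\subsection{Nonconvex Optimization from Noisy Evaluations}

Norms are Euclidean for vectors and spectral for matrices, and logarithms have base $2$. The target $F\colon\R^d\to\R$ is twice differentiable. For known $B,\ell,\rho>0$ and all $x,y$, it satisfies
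\begin{itemize}
\item $|F(x)|\le B$;
\item $\norm{\nabla F(x)-\nabla F(y)}\le\ell\norm{x-y}$;
\item $\norm{\nabla^2F(x)-\nabla^2F(y)}\le\rho\norm{x-y}$.
\end{itemize}
A point $x$ is an \emph{$\epsilon$-SOSP} if
\[
\norm{\nabla F(x)}\le\epsilon,\qquad \lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}.
\]

\begin{assumption}[Noisy evaluations]\label{as:noise}
The function $F$ is as above. It is accessible only through a unitary $U_f\colon\ket{x}\ket{0}\mapsto\ket{x}\ket{f(x)}$, where $f$ is an arbitrary function with $\sup_x|f(x)-F(x)|\le\nu$.
\end{assumption}

This is Assumption~1 of Ref.~\cite{GZL}. As usual, a query is one application of $U_f$ or its inverse, and operations independent of $f$ are free. We use only finite superpositions.

\subsection{Contributions}

We prove the following statement without importing any result on optimization or gradient estimation.

\begin{theorem}[Informal]\label{thm:informal}
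Under Assumption~\ref{as:noise} with $\nu\le c\,\epsilon^{1.5}/(\sqrt\rho\,d^3)$, where $c>0$ is an absolute constant, $\tO(\log d/\epsilon^{1.75})$ quantum queries suffice to output an $\epsilon$-SOSP of $F$ with high probability.
\end{theorem}

The formal version is Theorem~\ref{thm:formal}. As Table~\ref{tab:compare} shows, it contains the guarantees of both the tiny-noise and the small-noise theorems of Ref.~\cite{GZL}. We obtain them with a different algorithm and make no claim about the algorithms of that paper. Its results on larger noise, gradient oracles, and lower bounds are separate statements, which we do not treat.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Result & Noise Strength & Quantum Queries\\ \hline
Ref.~\cite{GZL}, Theorems 1 and 10 & $\tO(\delta^2\epsilon^{10}/d^5)$ & $\tO(\log d/\epsilon^{1.75})$\\
Ref.~\cite{GZL}, Theorems 2 and 11 & $\tO(\delta^2\epsilon^{6}/d^4)$ & $\tO(\log^4 d/\epsilon^{2})$\\
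Theorem~\ref{thm:formal} below & $O(\epsilon^{1.5}/d^3)$ & $\tO(\log d/\epsilon^{1.75})$\\ \hline
\end{tabular}
\caption{Finding an $\epsilon$-SOSP with probability $1-\delta$. The dependence on $B,\ell,\rho$ is omitted.}
\label{tab:compare}
\end{table}

\paragraph{One recursion: three consequences.}
At the current point we freeze the quadratic model of $F$, add a multiple of $\norm{s}^2$, and tilt the result by a small random linear term. We release a frictionless particle from rest in this potential and watch whether it leaves a ball in phase space.
\begin{itemize}
\item The energy of the particle stays near zero. If the particle leaves the ball, the kinetic energy and the added term are together large, so the original model has decreased (Lemma~\ref{lem:descent}).
\item The forces add up to the final velocity. If the particle stays inside, the average force is small, and by linearity this is the force at the average position (Lemma~\ref{lem:gradient}).
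\item Along a direction of large negative curvature, the tilt is amplified exponentially, so the particle cannot stay inside (Lemma~\ref{lem:curvature}).
\end{itemize}
The descent in the first item does not depend on how long the particle takes to leave. This is why $\log d$, the time needed in the third item, is paid only once.

\paragraph{Earlier work: sources of the ingredients.}
The alternative between travelling far and averaging comes from Li and Lin~\cite{LL}, and its frictionless form from Marumo and Takeda~\cite{MT}. These are the closest precedents. The modified energy of the leapfrog scheme is classical~\cite{HLW} and has been used to analyze the heavy-ball method~\cite{Orvieto}. Regularization at scale $\sqrt{\rho\epsilon}$ appears in Ref.~\cite{CDHS}, a random linear term in Ref.~\cite{CD}, and gradient differences inside a three-term recursion in Ref.~\cite{AL}. Our gradient estimator is Jordan's~\cite{Jordan}, with central differences as in Ref.~\cite{GAW}, the sine window of phase estimation~\cite{BDM}, and the majority trick of Ref.~\cite{NY}. Our contribution is to combine these on a frozen model, where each step takes a few lines even in the presence of errors.

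\subsection{Open Questions}
\begin{itemize}
\item Ref.~\cite[Theorem 5]{GZL} gives a superpolynomial lower bound at noise $\tilde\Theta(\epsilon^{1.5}/d)$. How far between $\epsilon^{1.5}/d^3$ and this level does a query bound polylogarithmic in $d$ persist?
\item Is the exponent $1.75$ optimal for quantum algorithms whose query count is polylogarithmic in $d$?
\end{itemize}

\subsection{Organization}
Section~\ref{sec:gradient} fixes the units and constructs the gradient estimator, which is the only quantum step. Section~\ref{sec:leapfrog} gives the algorithm, the formal theorem, and its proof.

\section{Robustness of Quantum Gradient Estimation}\label{sec:gradient}

Put $\sigma=\frac14\sqrt{\epsilon/\rho}$, and replace $F(x)$ and $f(x)$ by $F(\sigma x)/(\rho\sigma^3)$ and $f(\sigma x)/(\rho\sigma^3)$. This multiplies gradients by $16/\epsilon$ and Hessians by $4/\sqrt{\rho\epsilon}$. The Hessian becomes $1$-Lipschitz, and the other constants become
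\begin{equation}\label{eq:scale}
B'=\frac{64\sqrt\rho\,B}{\epsilon^{1.5}},\qquad
\nu'=\frac{64\sqrt\rho\,\nu}{\epsilon^{1.5}},\qquad
\ell'=\frac{4\ell}{\sqrt{\rho\epsilon}}.
\end{equation}
From now on $F$ and $f$ denote the rescaled functions. The point $\sigma x$ is an $\epsilon$-SOSP of the original target exactly when
\begin{equation}\label{eq:goal}
\norm{\nabla F(x)}\le16,\qquad\lambda_{\min}(\nabla^2F(x))\ge-4.
\end{equation}
Taylor's theorem gives, for all $x$ and $y$,
\begin{align}
\big|F(x+y)-F(x)-\ip{\nabla F(x)}{y}-\tfrac12\ip{y}{\nabla^2F(x)y}\big|&\le\tfrac16\norm y^3,\label{eq:taylor0}\\
\norm{\nabla F(x+y)-\nabla F(x)-\nabla^2F(x)y}&\le\tfrac12\norm y^2.\label{eq:taylor1}
\end{align}

The next lemma bounds the Euclidean error of Jordan's algorithm directly. This avoids a union bound over the coordinates, which would cost another factor $\log d$.

\begin{lemma}\label{lem:jordan}
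Let $h>0$, $\nu'\le h^3$, and $0<p\le1/2$. For any $x$, one can use $O(\log(1/p))$ queries to compute a vector $G(x)$ that satisfies $\norm{G(x)-\nabla F(x)}\le3600\,dh^2$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\big(f(x+hz)-f(x-hz)\big)/(2h)$ and $\beta=20h^2$. By \eqref{eq:taylor0},
\begin{equation}\label{eq:phase}
|\phi(z)-\ip{\nabla F(x)}{z}|\le h^2/6+\nu'/h\le\beta/10\qquad\text{for }\norm z\le1.
\end{equation}
A unit step against the gradient shows that $\norm{\nabla F(x)}\le2B'+\ell'/2$. We can therefore fix an integer $n\ge2$ so large that $\theta=\nabla F(x)/(\beta n\sqrt d)$ has norm at most $\pi/2$. Let $w_j=\sqrt{2/n}\,\sin(\pi j/n)$, so that $w_0=w_n=0$ and $\sum_{j=0}^{n-1}w_j^2=1$. With two queries to compute $\phi$ and two to uncompute it, prepare
\[
\sum_{J\in\{0,\dots,n-1\}^d}w_{J_1}\cdots w_{J_d}\,
\exp\Big(\frac i\beta\,\phi\Big(\frac{J}{n\sqrt d}\Big)\Big)\ket J .
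\]
Measure each of the $d$ registers in the Fourier basis, and label the outcomes by frequencies $\omega_1,\dots,\omega_d\in\frac{2\pi}n\mathbb Z\cap[-\pi,\pi)$.

Suppose first that the phases are exactly $\ip\theta J$. Then the state is a product, and register $m$ gives $\omega_m$ with amplitude $n^{-1/2}\sum_{j=0}^{n-1}w_jq^j$, where $q=\exp(i(\theta_m-\omega_m))$. Since
\[
(1-q)\sum_{j=0}^{n-1}w_jq^j=\sum_{j=1}^{n}(w_j-w_{j-1})q^j,
\]
Parseval's identity gives $\E|1-q|^2=\sum_{j=1}^n(w_j-w_{j-1})^2\le2\pi^2/n^2$. Also $|1-q|\ge|\theta_m-\omega_m|/4$, because $2\sin(\psi/2)\ge\psi/4$ on $[0,3\pi/2]$. Hence $\E\norm{\omega-\theta}^2\le32\pi^2d/n^2$. By Markov's inequality, $\norm{\omega-\theta}\le60\sqrt d/n$ with probability at least $0.9$.

By \eqref{eq:phase}, the true state is within distance $0.1$ of this product state, so probabilities differ by at most $0.2$. Thus, with probability at least $0.7$, the estimate $\beta n\sqrt d\,\omega$ is within $\alpha=1200\,dh^2$ of $\nabla F(x)$.

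Take $O(\log(1/p))$ independent estimates. By Hoeffding's inequality, with probability at least $1-p$ more than half are within $\alpha$ of $\nabla F(x)$; call these good. Let $G(x)$ be an estimate within $2\alpha$ of more than half of the estimates, or $0$ if there is none. When the good estimates form a majority, each of them qualifies. Any estimate that qualifies is then within $2\alpha$ of a good one, and so within $3\alpha$ of $\nabla F(x)$.
\end{proof}

\section{Robustness of Leapfrog Descent}\label{sec:leapfrog}

\subsection{Algorithm and Performance Guarantee}

Each round of Algorithm~\ref{alg:main} sends out $R$ probes (Algorithm~\ref{alg:probe}) from the current point. It moves if one of them escapes and stops otherwise. Every occurrence of $G$ is a fresh call to Lemma~\ref{lem:jordan}.

\begin{algorithm}[ht]
\caption{Leapfrog Descent with Quantum Gradient Estimation}\label{alg:main}
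\begin{algorithmic}[1]
\STATE $x\gets0$
\FOR{at most $N$ rounds}
\STATE $g_0\gets G(x)$
\STATE Draw $\xi_1,\dots,\xi_R$ independently and uniformly from the ball $\{\norm\xi\le1/20\}$
\STATE Run $\mathrm{Probe}(x,g_0,\xi_j)$ for $j=1,\dots,R$
\STATE \textbf{if} some probe escapes, with step $z$, \textbf{then} $x\gets x+z$
\STATE \textbf{else return} $x+\bar y$, where $\bar y$ is the average of the first probe
\ENDFOR
\STATE \textbf{return} failure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Probe}(x,g_0,\xi)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE $g\gets g_0+\xi$, \quad $s_0\gets0$, \quad $v_0\gets0$
\FOR{$k=0,\dots,K-1$}
\STATE $y_k\gets s_k+\tau v_k$
\STATE $v_{k+1}\gets v_k-\tau\big(g+y_k+(G(x+ty_k)-g_0)/t\big)$
\STATE $s_{k+1}\gets y_k+\tau v_{k+1}$
\STATE $r\gets(\norm{s_{k+1}}^2+\norm{v_{k+1}}^2)^{1/2}$
\STATE \textbf{if} $r>1$ \textbf{then} stop and \emph{escape} with step $z=\pm s_{k+1}/r$, signed so that $\ip gz\le0$
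\ENDFOR
\STATE \emph{Stay}, with average $\bar y=\frac1K\sum_{k=0}^{K-1}y_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
There is an absolute constant $c>0$ with the following property. Let $\epsilon>0$ and $0<\delta<1$, and let the original functions satisfy Assumption~\ref{as:noise} with $\nu\le c\,\epsilon^{1.5}/(\sqrt\rho\,d^3)$. Run Algorithm~\ref{alg:main} on the rescaled functions with
\begin{gather*}
\eta=\frac1{1000\sqrt d},\qquad t=\frac\eta4,\qquad h=\frac{t}{60\sqrt d},\qquad\tau=\frac1{\sqrt{1+\ell'}},\\
K=\Big\lceil\frac1\tau\log\frac3\eta\Big\rceil,\qquad N=\lfloor12B'\rfloor+1,\qquad R=\Big\lceil\log\frac{2N}\delta\Big\rceil,\qquad p=\frac\delta{4NRK}.
\end{gather*}
With probability at least $1-\delta$, its output multiplied by $\sigma$ is an $\epsilon$-SOSP of the original target. It makes $O(T\log^2(2T/\delta))=\tO(T)$ queries, where
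\[
T=\Big(1+\frac{B\sqrt\rho}{\epsilon^{1.5}}\Big)\Big(1+\frac\ell{\sqrt{\rho\epsilon}}\Big)^{1/2}\log(2d).
\]
\end{theorem}

In the usual range $\epsilon\le\min\{1,\ell^2/\rho,(B^2\rho)^{1/3}\}$ and $d\ge2$, the query bound reads
\[
\tO\Big(\frac{B\,\ell^{1/2}\rho^{1/4}}{\epsilon^{1.75}}\cdot\log d\Big).
\]
This is the bound of Ref.~\cite[Theorem 10]{GZL}, whose statement suppresses $\rho$ and writes $\ell$ where its iteration count has $\sqrt\ell$. The proof there takes $\nu\le C_0\epsilon^{10}/(\ell d^5)$ for a small constant $C_0$. Since $\ell\ge\sqrt{\rho\epsilon}$, such noise meets our hypothesis. Our two hidden logarithms come from probability amplification, which makes the noise threshold independent of $\delta$ and $B$.

\subsection{Analysis of One Probe}

By the choice of $h$, the error bound of Lemma~\ref{lem:jordan} equals $t^2$. In this subsection we fix a probe and assume that $g_0$ and all its calls to $G$ have error at most $t^2$. The errors are otherwise arbitrary and may depend on $\xi$. Since $\tau\le1$ and $\eta\le10^{-3}$, we have
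\begin{equation}\label{eq:small}
\norm{g-\nabla F(x)}\le t^2+\frac1{20}\le\frac1{12},\qquad K\tau\ge1,\qquad K\tau\eta\le\eta\log\frac6\eta\le\frac1{24}.
\end{equation}
Define the frozen model by
\[
H=\nabla^2F(x),\qquad M=H+I,\qquad Q(s)=\ip gs+\tfrac12\ip s{Ms},
\]
and note that $\tau^2M\preceq I$. The point $y_k$ is formed only while $\norm{s_k},\norm{v_k}\le1$, so $\norm{y_k}\le2$. By \eqref{eq:taylor1}, the quotient $(G(x+ty_k)-g_0)/t$ is within $t\norm{y_k}^2/2+2t\le\eta$ of $Hy_k$. The probe therefore obeys
\begin{equation}\label{eq:leap}
s_k=y_k-\tau v_k,\qquad s_{k+1}=y_k+\tau v_{k+1},\qquad
v_{k+1}=v_k-\tau\big(\nabla Q(y_k)+e_k\big),\qquad\norm{e_k}\le\eta.
\end{equation}
We use the equation for the velocity three times: we pair it with $v_k+v_{k+1}$, sum it over $k$, and pair it with an eigenvector.

\begin{lemma}[Escaping gives descent]\label{lem:descent}
If the probe escapes with step $z$, then $F(x+z)\le F(x)-1/6$.
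\end{lemma}

\begin{proof}
Let $E_k=Q(s_k)+\norm{v_k}^2-\frac{\tau^2}2\ip{v_k}{Mv_k}$. When we expand $Q(s_k)$ and $Q(s_{k+1})$ around $y_k$, the second-order terms cancel the last terms of $E_k$ and $E_{k+1}$. Thus \eqref{eq:leap} gives
\[
E_{k+1}-E_k=\ip{\tau\nabla Q(y_k)+v_{k+1}-v_k}{v_k+v_{k+1}}=-\tau\ip{e_k}{v_k+v_{k+1}}.
\]
Let $(s_m,v_m)$ be the final state, of norm $r>1$. We have $E_0=0$ and $\norm{v_k}\le r$ for all $k\le m$. Using $\tau^2M\preceq I$ and \eqref{eq:small}, we get
\[
\ip g{s_m}+\tfrac12\ip{s_m}{Hs_m}+\tfrac12r^2\le E_m\le2K\tau\eta\,r\le\tfrac1{12}r^2.
\]
Divide by $r^2$. Since $\ip gz=-|\ip g{s_m}|/r\le\ip g{s_m}/r^2$, we obtain $\ip gz+\frac12\ip z{Hz}\le-\frac5{12}$. As $\norm z\le1$, \eqref{eq:taylor0} and \eqref{eq:small} yield
\[
F(x+z)-F(x)\le-\tfrac5{12}+\tfrac1{12}+\tfrac16=-\tfrac16.\qedhere
\]
\end{proof}

\begin{lemma}[Staying gives a small gradient]\label{lem:gradient}
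If the probe stays, then $\norm{\bar y}\le2$ and $\norm{\nabla F(x+\bar y)}\le16$.
\end{lemma}

\begin{proof}
The first bound holds because every $\norm{y_k}\le2$. Since $\nabla Q$ is affine, summing \eqref{eq:leap} gives $v_K=-K\tau\nabla Q(\bar y)-\tau\sum_ke_k$. Hence
\[
\norm{g+H\bar y+\bar y}=\norm{\nabla Q(\bar y)}\le\frac1{K\tau}+\eta\le2,
\]
and so $\norm{g+H\bar y}\le4$. By \eqref{eq:taylor1} and \eqref{eq:small}, $\norm{\nabla F(x+\bar y)}\le4+\frac1{12}+2\le16$.
\end{proof}

\begin{lemma}[Negative curvature forces an escape]\label{lem:curvature}
If $H$ has a unit eigenvector $u$ with eigenvalue at most $-2$ and $|\ip ug|\ge2\eta$, then the probe escapes.
\end{lemma}

\begin{proof}
Suppose that it stays. Choose the sign of $u$ so that $\ip ug\le-2\eta$, and write $Mu=-\mu u$ with $\mu\ge1$. By \eqref{eq:leap}, the numbers $a_k=\ip u{s_k}$ and $b_k=\ip u{v_k}$ satisfy
\[
b_{k+1}\ge b_k+\tau\mu(a_k+\tau b_k)+\tau\eta,\qquad a_{k+1}=a_k+\tau(b_k+b_{k+1}).
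\]
They start at zero, so by induction they are nonnegative. Adding the two relations then gives
\[
a_{k+1}+b_{k+1}+\eta\ge(1+\tau)(a_k+b_k+\eta).
\]
Since $1+\tau\ge2^\tau$ for $0\le\tau\le1$, we conclude that $a_K+b_K+\eta\ge2^{K\tau}\eta\ge3$. This contradicts $a_K,b_K\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

\begin{proof}
We have $h=1/(240000\,d)$. By \eqref{eq:scale}, the choice $c=10^{-18}$ ensures $\nu'\le h^3$, so Lemma~\ref{lem:jordan} applies. The algorithm calls $G$ at most $N(1+RK)\le2NRK$ times, and each call fails with probability at most $p$ given the past. The probability that some call has error above $t^2$ is therefore at most $\delta/2$.

In each round, before the tilts $\xi_j$ are drawn, fix a unit eigenvector $u$ for the least eigenvalue of $\nabla^2F(x)$. The variable $20\ip u{\xi_j}$ has density $(1-\zeta^2)^{(d-1)/2}/Z$ for $|\zeta|<1$. The numerator is at most $1$, and it is at least $\exp(-1/2)>1/2$ for $|\zeta|<1/\sqrt d$. So $Z\ge1/\sqrt d$, and $\ip u{\xi_j}$ has density at most $20\sqrt d$. Given the past, it follows that
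\[
\Pr\big[\,|\ip u{g_0+\xi_j}|<2\eta\,\big]\le80\,\eta\sqrt d<\tfrac12.
\]
The probability that this happens for all $R$ tilts in some round is at most $N2^{-R}\le\delta/2$.

With probability at least $1-\delta$ neither bad event occurs, and we assume this from now on. By Lemma~\ref{lem:descent}, each round that does not return lowers $F$ by at least $1/6$. Since $N/6>2B'$, some round returns a point $x+\bar y$. All probes of that round stayed, including one with $|\ip ug|\ge2\eta$. Lemma~\ref{lem:curvature} therefore gives $\lambda_{\min}(\nabla^2F(x))>-2$. By Lemma~\ref{lem:gradient} and the $1$-Lipschitz continuity of the Hessian,
\[
\norm{\nabla F(x+\bar y)}\le16,\qquad\lambda_{\min}(\nabla^2F(x+\bar y))\ge-2-\norm{\bar y}\ge-4,
\]
which is \eqref{eq:goal}.

The number of queries is always $O(NRK\log(1/p))$. By \eqref{eq:scale} we have $NK=O(T)$, and both $R$ and $\log(1/p)$ are $O(\log(2T/\delta))$.
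\end{proof}

\end{document}
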